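# Uniform convergence of Dirichlet process posteriors to their minimally informative limit

Claude

*Autonomous unpublished manuscript*

**Summary.** Bush, Lee and MacEachern showed that, for a fixed data set, Dirichlet process posteriors on partitions converge when the local mass of the base measure stabilizes. We prove convergence of the joint posterior of the partition and the treatment parameters, in total variation, at a rate that does not depend on the number of treatments. We assume a scalar parameter and uniformly analytic likelihoods that peak in a common bounded interval. On that interval the limiting base density must be bounded and the density ratio must tend uniformly to 1. Outside it, a tail integral must vanish. For unit variance normal data and positive continuous base densities, we give necessary and sufficient conditions for convergence that is uniform over bounded data sets. For normal base measures of scale $\tau$ and unit variance normal data in $[-R,R]$, with $1\le R\le\tau$, the worst-case log-ratio of a partition's posterior probability to its limit has exact order $R^5/\tau^2$.

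*Keywords*: Compound decision problem; Dirichlet process; Improper prior; Local mass; Number of clusters; Uniform convergence

## 1. Introduction

An improper prior is usually defended as an approximation to diffuse proper priors. Bush *et al.* (2010) supplied such a defence for the Dirichlet process. Their theorem 1 gives conditions on the middle and the tail of a sequence of base measures under which the posterior on partitions of $k$ treatments converges. The limit defines the limit of Dirichlet process (LIMDIR) model. The theorem fixes $k$ and the data, and it gives neither a rate nor a converse. The dependence on $k$ matters because the base measure enters the posterior once for each cluster, so a small change in it could accumulate.

We show that there is no accumulation for analytic likelihoods that peak in a common bounded interval. Theorem 1 bounds the distance between two posteriors by a quantity free of $k$. Its hypotheses are more restrictive than those of Bush *et al.* (2010), but they cover the known variance model and the normal sequence of that paper when the data and the precisions are bounded. For unit variance normal data and positive continuous base densities, theorem 3 shows that our stronger condition on the middle is necessary. Theorem 4 finds the exact rate for the normal sequence, measured by ratios of partition probabilities.

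Lee *et al.* (2014) extended local mass preservation to the two-parameter Poisson–Dirichlet process, and Bioche and Druilhet (2016) studied limits of priors on a fixed parameter space. We know of no earlier result on the LIMDIR limit that is uniform in $k$.

Our main tool, theorem 2, bounds the posterior mean number of clusters uniformly in $k$. The closest result is that of Rajkowski (2019), who bounded the number of clusters in the posterior *mode* for normal kernels and bounded data. Ascolani (2026) found logarithmic growth for unbounded data from a finite mixture, under a compactly supported base measure of sufficiently large mass. Yang *et al.* (2019) gave lower bounds on ratios of posterior probabilities of successive numbers of clusters. A corollary there, argued by a normal approximation, asserts that all these ratios diverge for bounded data. Theorem 2 shows that this corollary cannot hold.

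Several ingredients are borrowed. The gamma process representation comes from Lo and Weng (1989) and James (2005). The gradient function and Carathéodory reduction of mixtures come from Lindsay (1983), and moment matching from Ghosal and van der Vaart (2001). Polyanskiy and Wu (2020) counted complex zeros to bound the support of the non-parametric maximum likelihood estimator. Our additional step is to turn the reduction into a change of variables inside the posterior integral.

Section 2 states the general results, and Section 3 proves the bound on the number of clusters. Section 4 treats normal means, and Section 5 concludes. Two lower bounds are derived in the appendices.

## 2. The model and its limit

Let $\Theta\subseteq\mathbf R$ be an open interval, and let $\ell_i>0$ be the likelihood of treatment $i$ as a function of $\theta_i\in\Theta$. A partition $\mathbf s$ of $\{1,\dots,k\}$ has clusters $B_1,\dots,B_p$, with sizes $c_j$ and locations $\gamma_j$. For a base measure $\beta$, put

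$$
P_\beta(\mathbf s,d\boldsymbol\gamma)=\frac1{Z(\beta)}\prod_{j=1}^p\Big\{\Gamma(c_j)\prod_{i\in B_j}\ell_i(\gamma_j)\,\beta(d\gamma_j)\Big\},\tag{1}
$$

where $Z(\beta)$ is the normalizing constant. For finite $\beta$ this is the Dirichlet process posterior (Antoniak, 1974). For infinite $\beta$ it is the LIMDIR posterior. Rescaling an $\ell_i$ does not change it.

We write $E_\beta$ for posterior expectation, $p_A$ for the number of locations in $A$, and $\|P-P'\|=\sup_A|P(A)-P'(A)|$. If $\beta'=h\beta$ and $H=\prod_jh(\gamma_j)$, then

$$
dP_{\beta'}/dP_\beta=H/E_\beta H,\qquad E_\beta H=Z(\beta')/Z(\beta).\tag{2}
$$

### 2.1. Regular likelihoods

*Definition 1.* Let $J\subset I\subset\Theta$ be compact intervals, $\kappa>0$ and $Q\ge1$. Let $\omega\le\frac12$ be a Borel function defined outside the interior of $I$. A class $\mathcal L$ of positive Borel functions on $\Theta$ is *regular* if each $\ell\in\mathcal L$ has two properties.

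(L1) The restriction of $\ell$ to $I$ extends holomorphically to $\Omega=\{z\in\mathbf C:\operatorname{dist}(z,I)<\kappa|I|\}$, and $|\ell|\le e^Q\min_I\ell$ there.

(L2) Outside the interior of $I$, $\ell\le\omega\min_J\ell$.

A $\sigma$-finite measure $\beta$ is *$M$-admissible* if it has a density bounded by $M$ on $I$, $\beta(J)>0$ and $\int_{I^c}\omega\,d\beta<\infty$.

We call $I$ the middle and $I^c$ the tail. Admissibility gives $0<Z(\beta)<\infty$.

The main example is the class $\mathcal N(R,\rho)$, $R\ge1$, of normal likelihoods $\exp\{-a(\theta-x)^2/2\}$ with $|x|\le R$ and $1\le a\le\rho$. It is regular with

$$
J=[-R,R],\quad I=[-4R,4R],\quad\kappa=1,\quad Q=45\rho R^2,\quad\omega(\theta)=e^{2R^2-(|\theta|-R)^2/2}.\tag{3}
$$

Indeed, $|\ell|\le e^{32\rho R^2}$ on $\Omega$ and $\ell\ge e^{-25\rho R^2/2}$ on $I$. For $|\theta|\ge4R$ we have $\ell/\min_J\ell\le\omega^a\le\omega\le e^{-5/2}$.

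### 2.2. Uniform convergence

Two numbers measure the distance of a $\sigma$-finite measure $\alpha'$ from $\alpha$.

(a) *Condition on the middle*: $(1-\delta)\alpha\le\alpha'\le(1+\delta)\alpha$ on $I$, where $0\le\delta\le\frac12$.

(b) *Condition on the tail*: $\varepsilon=\alpha(J)^{-1}\int_{I^c}\omega\,d|\alpha'-\alpha|$ is finite.

In Sections 2 and 3, $C$ denotes a constant that depends only on $\kappa$ and may change from line to line.

**Theorem 1.** Let $\mathcal L$ be regular, let $\alpha$ be $M$-admissible, and let $\alpha'$ satisfy conditions (a) and (b). Then

$$
\sup_{k\ge1}\ \sup_{\ell_1,\dots,\ell_k\in\mathcal L}\|P_{\alpha'}-P_\alpha\|\le CQ(1+M|I|)(\delta+\varepsilon).
$$

Thus a sequence $\alpha_t$ with $\delta_t+\varepsilon_t\to0$ approaches the LIMDIR model uniformly over the number of treatments and the data. The proof uses the next result, which is established in Section 3.

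**Theorem 2.** Let $\mathcal L$ be regular and $\beta$ be $M$-admissible. For all $k$ and all $\ell_1,\dots,\ell_k\in\mathcal L$,

$$
E_\beta p_I\le CQ(1+M|I|),\qquad E_\beta p_A\le\frac{\int_A\omega\,d\beta}{\beta(J)}\,E_\beta p_I\quad\text{for Borel }A\subseteq I^c.
$$

*Proof of theorem 1.* Let $\beta$ be either $\alpha$ or $\alpha'$. It is $2M$-admissible, and $\beta(J)\ge\alpha(J)/2$. Write $\alpha\wedge\alpha'=h\beta$ with $0\le h\le1$. Since $E_\beta H\le1$, equation (2) gives

$$
\|P_{h\beta}-P_\beta\|=E_\beta(1-H/E_\beta H)^+\le1-E_\beta H\le E_\beta\sum_j\{1-h(\gamma_j)\}.\tag{4}
$$

On $I$ we have $1-h\le\delta$. Also $\int_{I^c}(1-h)\omega\,d\beta\le\varepsilon\alpha(J)$. By theorem 2, expression (4) is at most $(\delta+2\varepsilon)E_\beta p_I$, which has the stated order. The triangle inequality completes the proof. ∎

## 3. The number of clusters

### 3.1. A gamma process representation

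Let $\xi$ be a Poisson process of points $(w,\theta)$ with intensity $\nu(dw,d\theta)=w^{-1}e^{-w}dw\,\beta(d\theta)$. Write $\mathbb E$ for expectation under this prior law. We use two standard formulas (Last and Penrose, 2017). The Mecke formula states that, for $f\ge0$,

$$
\mathbb E\sum_{z_1,\dots,z_n\in\xi\text{ distinct}}f(z_1,\dots,z_n;\xi)=\mathbb E\int f\Big(z_1,\dots,z_n;\xi+\sum_j\delta_{z_j}\Big)\prod_j\nu(dz_j).
$$

The exponential formula gives, for $0\le g\le1$,

$$
\mathbb E\exp\Big\{\sum_{(w,\theta)\in\xi}wg(\theta)\Big\}=\exp\Big\{-\int\log(1-g)\,d\beta\Big\}.\tag{5}
$$

Define

$$
\lambda_i(\xi)=\sum_{(w,\theta)\in\xi}w\,\ell_i(\theta),\qquad D_\xi(\theta)=\sum_{i=1}^k\frac{\ell_i(\theta)}{\lambda_i(\xi)}.
$$

Almost surely $0<\lambda_i<\infty$. Expanding $\prod_i\lambda_i$ and applying the Mecke formula gives $Z(\beta)=\mathbb E\prod_i\lambda_i$.

Let $\Pi$ be the law of $\xi$ with density $\prod_i\lambda_i/Z(\beta)$ relative to the prior. Given $\xi\sim\Pi$, let the treatments choose points independently, treatment $i$ choosing $(w,\theta)$ with probability $w\ell_i(\theta)/\lambda_i$. The same expansion shows that the resulting partition and locations have law (1). It also shows that, given $(\mathbf s,\boldsymbol\gamma)$, the chosen weights are independent $\operatorname{gamma}(c_j,1)$ variables and the unchosen points form a copy of the prior process. We use $E_\beta$ for this joint law too.

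### 3.2. Two analytic estimates

**Lemma 1.** For a regular class there is a positive integer $N\le CQ$ such that every finite positive combination $D=\sum_iu_i\ell_i$ of its members has the following properties.

(a) $\int_I\log^+(1/|1-D|)\,d\theta\le CQ|I|$.

(b) For each $\ell\in\mathcal L$ there is a real polynomial $q$ of degree less than $N$ with $|\ell-q|\le10^{-8}(\min_I\ell)(1-D)^2$ on $I$.

*Proof.* Rescale so that $I=[-1,1]$ and $\min_I\ell=1$ for all $\ell$. Take $\theta_0\in J$, let $\theta_1$ be an end point of $I$, and put $g=(1-D)/\{1+D(\theta_0)\}$. By (L1), $|g|\le e^Q$ on $\Omega$. By (L2), $D(\theta_1)\le D(\theta_0)/2$. Hence $|g(\theta_*)|\ge1/7$, where $\theta_*=\theta_0$ if $D(\theta_0)\ge4/3$ and $\theta_*=\theta_1$ otherwise.

Let $\Omega_1$ and $\Omega_2$ be the neighbourhoods of $I$ with one-third and two-thirds of the radius of $\Omega$. Map $\Omega$ conformally onto the unit disc, sending $\theta_*$ to 0. The image of $\overline\Omega_1$ lies in a disc about 0 whose radius is less than 1 and depends only on $\kappa$. By Jensen's formula, $g$ has $m\le CQ$ zeros in $\overline\Omega_1$, counted with multiplicity. Let $\pi$ be the monic polynomial with these zeros.

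We have $|\pi|\ge e^{-CQ}$ on $\partial\Omega_2$, so $|g/\pi|\le e^{CQ}$ on $\Omega_2$ by the maximum principle. The function $CQ-\log|g/\pi|$ is therefore non-negative and harmonic on $\Omega_1$. Its value at $\theta_*$ is at most a constant times $Q$. Harnack's inequality yields

$$
|1-D|\ge|g|\ge e^{-CQ}|\pi|\quad\text{on }I.\tag{6}
$$

Part (a) follows because $\int_I\log^+(1/|\theta-z|)\,d\theta\le2$ for every complex $z$.

For part (b), Hermite interpolation gives $\ell=q_0+\pi^2f$ on $\Omega_2$, where $\deg q_0<2m$ and

$$
f(z)=\frac1{2\mathrm{\pi i}}\oint_{\partial\Omega_2}\frac{\ell(y)}{\pi(y)^2(y-z)}\,dy.
$$

Thus $|f|\le e^{CQ}$ on $\Omega_1$. This set contains an ellipse with foci $\pm1$ whose semi-axes sum to some $b>1$ depending only on $\kappa$. By Bernstein's theorem (Trefethen, 2013, theorem 8.2), some polynomial $q_1$ of degree at most $d$ satisfies $|f-q_1|\le2e^{CQ}b^{-d}/(b-1)$ on $I$. Take $q$ to be the real part of $q_0+\pi^2q_1$ on the real line, with $d$ a sufficiently large multiple of $\lceil Q\rceil$, and apply inequality (6). ∎

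### 3.3. Proof of theorem 2

For the tail, fix a cluster $B$. By (L2) and $\omega\le1$,

$$
\int_A\prod_{i\in B}\ell_i\,d\beta\le\prod_{i\in B}\min_J\ell_i\int_A\omega\,d\beta\le\frac{\int_A\omega\,d\beta}{\beta(J)}\int_I\prod_{i\in B}\ell_i\,d\beta .
$$

Conditioning on $\mathbf s$ and summing over clusters proves the second assertion.

For the middle, we first show that clusters tend to lie where $D_\xi$ is close to 1. We then show that many such points can be replaced by $N$ of them at little cost in likelihood.

*Step 1: balanced points.* Call $(w,\theta)\in\xi$ *balanced* if

$$
\theta\in I,\qquad w\ge1/16,\qquad\sqrt w\,|1-D_\xi(\theta)|\le100.
$$

At a balanced point, $D_\xi(\theta)\le401$. Let $T$ be the number of balanced points.

Let $c$ be the number of treatments choosing a point, and put $\mu=wD_\xi(\theta)$. For a chosen point, given $(\mathbf s,\boldsymbol\gamma)$, the event $w<c/16$ has probability at most $1/8$. This is immediate for $c=1$, and follows from Markov's inequality for $1/w$ when $c\ge2$. The event $|w-c|>4\sqrt c$ has probability at most $1/16$.

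Given $\xi$, the count $c$ is a sum of independent Bernoulli variables and has mean $\mu$. Hence

$$
\Pr\{|c-\mu|>4\sqrt{\mu\vee1}\mid\xi\}\le\frac{\mu\wedge1}{16}\le\frac{1-e^{-\mu}}8\le\frac{\Pr(c\ge1\mid\xi)}8 .
$$

The expected number of chosen points in $I$ at which any of these three events occurs is therefore at most $\frac5{16}E_\beta p_I$.

At every other chosen point in $I$ we have $\mu\le25c$, since otherwise $\mu-c>24\mu/25>4\sqrt\mu$. So $|w-\mu|\le24\sqrt c\le96\sqrt w$, and the point is balanced. Thus $E_\beta p_I\le2E_\beta T$.

Put $U(\xi)=\sum_{(w,\theta)\in\xi,\,\theta\in I}(w\wedge1)$. The unchosen points follow the prior, so $E_\beta U\le E_\beta p_I+\beta(I)$. Also $T\le T\,1\{U\le8T\}+U/8$. Since $E_\beta p_I\le k$ is finite, rearrangement gives

$$
E_\beta p_I\le3E_\beta[T;\,U\le8T]+\beta(I).\tag{7}
$$

*Step 2: reduction to $N$ points.* Fix $n\ge2N$, and let $A_n=\{T\ge2n,\ U\le24n\}$. Let $W$ be the total weight of the points in $I$. On $A_n$, the $n$ lightest balanced points each have weight at most $W/n$. By the Mecke formula,

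$$
\Pi(A_n)\le\frac1{Z(\beta)\,n!}\,\mathbb E\int1_{\mathcal H}\prod_i\lambda_i(\xi^+)\prod_{j=1}^n\frac{e^{-w_j}}{w_j}\,dw_j\,\beta(d\theta_j).\tag{8}
$$

Here $\xi^+=\xi+\sum_{j\le n}\delta_{(w_j,\theta_j)}$. The event $\mathcal H$ requires that $U(\xi)\le24n$, and that each added point is balanced in $\xi^+$ and satisfies $w_j\le W(\xi^+)/n$.

The $\theta_j$ are distinct almost everywhere. Minimize $\sum_jv_j/w_j$ over the compact polytope

$$
v\in[0,\infty)^n,\qquad\sum_jv_j\theta_j^r=\sum_jw_j\theta_j^r\quad(r=0,\dots,N-1).\tag{9}
$$

The minimum is at most $n$, because $v=w$ is feasible. It is attained at a vertex, which is supported on some set $B$ of $N$ indices.

For each such $B$, the equations in (9) have a unique real solution supported on $B$, namely

$$
v_j=w_j+\sum_{l\notin B}w_lL_j(\theta_l),\qquad j\in B,\tag{10}
$$

where the $L_j$ are the Lagrange polynomials for the nodes $(\theta_j)_{j\in B}$. For almost all $w$ these coordinates are non-zero. By symmetry, we may therefore multiply expression (8) by $\binom nN$ and restrict the integral to the set where $B=\{1,\dots,N\}$ gives $v_1,\dots,v_N>0$ and $\sum_jv_j/w_j\le n$.

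*Step 3: the cost of the reduction.* On that set put $\xi'=\xi+\sum_{j\le N}\delta_{(v_j,\theta_j)}$ and $D=D_{\xi^+}$. Take $q_i$ from lemma 1(b). By equations (9) and balance,

$$
|\lambda_i(\xi')-\lambda_i(\xi^+)|=\Big|\sum_{j\le n}(v_j-w_j)(\ell_i-q_i)(\theta_j)\Big|\le10^{-4}\min_I\ell_i\sum_{j\le n}\Big(1+\frac{v_j}{w_j}\Big)\le\frac{n\min_I\ell_i}{5000}.
$$

Let $e_i=|\lambda_i(\xi')/\lambda_i(\xi^+)-1|$. We have $\lambda_i(\xi^+)\ge W(\xi^+)\min_I\ell_i\ge nw_j\min_I\ell_i$ for every $j\le n$. Hence

$$
e_i\le\frac1{5000w_j}<\frac12,\qquad\sum_ie_i\le\frac{nD(\theta_1)}{5000}\le\frac n2 .
$$

The second bound does not involve $k$. It gives

$$
\prod_i\lambda_i(\xi^+)\le e^n\prod_i\lambda_i(\xi').\tag{11}
$$

The first bound gives $|D_{\xi'}(\theta_j)-D(\theta_j)|\le802/(5000w_j)\le w_j^{-1/2}$. Every discarded point thus belongs to

$$
\mathcal R(\xi')=\{(w,\theta):\theta\in I,\ w\ge1/16,\ \sqrt w\,|1-D_{\xi'}(\theta)|\le101\}.
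$$

By lemma 1(a),

$$
\int_{\mathcal R(\xi')}\frac{dw}w\,\beta(d\theta)=\int_I\log^+\frac{16\cdot101^2}{(1-D_{\xi'})^2}\,d\beta\le\Lambda,\qquad\text{where }\Lambda=CQM|I|.\tag{12}
$$

Since $w_j\ge1/16$, we also have $v_j/w_j\le16(v_j\wedge1)e^{v_j/w_j}$. Together with $\sum_jv_j=\sum_jw_j$, this gives

$$
\prod_{j\le n}\frac{e^{-w_j}}{w_j}\le16^Ne^n\prod_{j\le N}(v_j\wedge1)\frac{e^{-v_j}}{v_j}\prod_{l>N}\frac1{w_l}.\tag{13}
$$

*Step 4: change of variables.* With the locations and $w_{N+1},\dots,w_n$ fixed, map (10) is a translation and has Jacobian 1. Insert bounds (11) and (13) in the restricted integral, and change variables to $v_1,\dots,v_N$. Retain only the following constraints: the $N$ kept points have positive weights and locations in $I$, the discarded points lie in $\mathcal R(\xi')$, and $U(\xi')\le25n$.

Now integrate out the discarded points by inequality (12), and apply the Mecke formula in reverse to the kept points. We obtain

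$$
\Pi(A_n)\le\frac{16^Ne^{2n}\Lambda^{n-N}}{(n-N)!}\,E_\beta\Big[\frac{U^N}{N!};\,U\le25n\Big]\le\frac{e^{30n}\Lambda^{n-N}}{(n-N)!}\le\Big(\frac{e^{61}\Lambda}{n-N}\Big)^{n-N}.
$$

This is at most $2^{-n}$ once $n\ge n_0=\lceil2N+8e^{61}\Lambda\rceil$. If $T\in\{2n,2n+1\}$ and $U\le8T$, then $A_n$ occurs. Consequently

$$
E_\beta[T;\,U\le8T]\le2n_0+\sum_{n\ge n_0}(2n+1)2^{-n}\le CQ(1+M|I|).
$$

Inequality (7) completes the proof. ∎

## 4. The normal means problem

Unless stated otherwise, we now take $\ell_i(\theta)=\phi(X_i-\theta)$, with $\phi$ the standard normal density.

### 4.1. Necessity of local mass

Let $\alpha_t$ and $\alpha$ be non-zero measures for which

$$
m_t(x)=\int\phi(x-\theta)\,\alpha_t(d\theta),\qquad m(x)=\int\phi(x-\theta)\,\alpha(d\theta)
$$

are finite for all $x$.

**Theorem 3.** Suppose that $\alpha$ has a positive continuous density.

(a) The posterior of $\mathbf s$ under $\alpha_t$ converges to that under $\alpha$, for every $k$ and $\mathbf X$, if and only if $m_t\to m$ pointwise. Convergence for $k=2$ and all $\mathbf X$ already implies this.

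(b) Suppose also that $\alpha_t=h_t\alpha$ with $h_t$ positive and continuous. Then

$$
\sup_k\ \sup_{\mathbf X\in[-R,R]^k}\|P_{\alpha_t}-P_\alpha\|\to0\quad\text{for every }R
$$

if and only if $m_t\to m$ pointwise and $h_t\to1$ uniformly on compact sets.

*Proof.* (a) Put $\nu_t=e^{-\theta^2/2}\alpha_t$, and let

$$
F_t(x)=\int e^{x\theta}d\nu_t,\qquad G_t(x)=\int e^{x\theta-\theta^2/2}d\nu_t .
$$

Define $\nu$, $F$ and $G$ likewise from $\alpha$. Pointwise convergence of everywhere finite moment-generating functions implies weak convergence of the measures.

If $m_t\to m$, then $F_t\to F$, and so $\nu_t\to\nu$ weakly. In expression (1), a singleton contributes a multiple of $F_t(X_i)$. A larger cluster contributes the $\nu_t$-integral of a bounded continuous function. All these terms converge.

Conversely, for $k=2$ the odds of two clusters against one are $F_t(x)F_t(y)/G_t(x+y)$. Let $f_t=\log(F_t/F)$ and $g_t=\log(G_t/G)$. Convergence of the odds means that

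$$
f_t(x)+f_t(y)-g_t(x+y)\to0 .
$$

Hence $f_t(x)+f_t(y)-f_t(x+y)-f_t(0)\to0$. Put $a_t=f_t(0)$ and $b_t=f_t(1)-f_t(0)$. It follows that $f_t(x)-a_t-b_tx\to0$ for rational $x$, and then for all $x$ by convexity of $\log F_t$. Also $g_t(x)-2a_t-b_tx\to0$.

Let $\tilde\nu_t$ be the image of $e^{-a_t}\nu_t$ under $y=\theta-b_t$. The last two limits give the weak convergences

$$
\tilde\nu_t\to\nu,\qquad e^{-a_t-b_t^2/2-b_ty}\,e^{-y^2/2}\tilde\nu_t(dy)\to e^{-y^2/2}\nu(dy).
$$

Integrate over $[0,1]$ and over $[2,3]$. By the mean value theorem, $a_t+b_t^2/2+b_ty$ tends to 0 along some sequence of points $y$ in each interval. Thus $b_t\to0$ and $a_t\to0$, so $F_t\to F$.

(b) Under the stated conditions, Scheffé's lemma gives $\int\phi(\theta\pm R)\,d|\alpha_t-\alpha|\to0$. The function $\omega$ in expression (3) is bounded by a multiple of $\phi(\theta-R)+\phi(\theta+R)$. Theorem 1 therefore proves sufficiency.

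For necessity, part (a) gives $m_t\to m$. Appendix A shows that, for every $x_0$ and $t$,

$$
\sup_k\ \sup_{\mathbf X\in[x_0-2,x_0+2]^k}\|P_{\alpha_t}-P_\alpha\|\ge\frac{|h_t(x_0)-1|}{2\{h_t(x_0)+1\}}.\tag{14}
$$

This forces $h_t\to1$ uniformly on compact sets. ∎

### 4.2. Choice of the prior variance

Let $\alpha$ be $M$ times Lebesgue measure, and let $\alpha_\tau=e^{-\theta^2/(2\tau^2)}\alpha$. This is the sequence in theorem 2 of Bush *et al.* (2010). Define

$$
\Delta_\tau(\mathbf X)=\log\max_{\mathbf s}\frac{P_{\alpha_\tau}(\mathbf s)}{P_\alpha(\mathbf s)}.
$$

**Theorem 4.**

(a) There is an absolute constant $C$ such that, for all $k$, all $\tau>0$ and all likelihoods in $\mathcal N(R,\rho)$, both $\|P_{\alpha_\tau}-P_\alpha\|$ and $\Delta_\tau$ are at most $C\rho R^4(1+MR)/\tau^2$.

(b) For unit variances there are $c,C>0$, depending only on $M$, such that whenever $1\le R\le\tau$,

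$$
cR^5/\tau^2\le\sup_k\ \sup_{\mathbf X\in[-R,R]^k}\Delta_\tau(\mathbf X)\le CR^5/\tau^2 .
$$

(c) Let the $X_i\sim N(\theta_i^0,1)$ be independent, with $|\theta_i^0|\le A$. There are $c,C>0$, depending only on $A$ and $M$, such that with probability tending to 1 as $k\to\infty$,

$$
c(\log k)^{5/2}/\tau^2\le\Delta_\tau(\mathbf X)\le C(\log k)^{5/2}/\tau^2\quad\text{for all }\tau\ge\sqrt{\log k}.
$$

*Proof.* Let $z=\log\{Z(\alpha)/Z(\alpha_\tau)\}$. Applying equation (2) in both directions, with Jensen's inequality, gives

$$
\frac1{2\tau^2}E_{\alpha_\tau}\sum_j\gamma_j^2\le z\le\frac1{2\tau^2}E_\alpha\sum_j\gamma_j^2.\tag{15}
$$

(a) By expressions (2) and (4), both quantities are at most $z$. Under $P_\alpha$, given $\mathbf s$, each $\gamma_j$ is normal with mean in $[-R,R]$ and variance at most 1. Hence $z\le R^2E_\alpha p/\tau^2$. Theorem 2 and expression (3) give $E_\alpha p\le C\rho R^2(1+MR)$.

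(c) Write $L=\log k$. With probability tending to 1, $\max_i|X_i|\le A+\sqrt{2L}$, and part (a) gives the upper bound.

Appendix B shows that, with probability tending to 1, the posterior intensity of cluster locations relative to $\alpha_\tau$ is at least $cL$ on $|\gamma|\le\sqrt L/30$, simultaneously for all $\tau\ge1$. For $\tau\ge\sqrt L$, inequality (15) then gives $z\ge cL^{5/2}/\tau^2$. For the one-cluster partition $\mathbf s_0$,

$$
\log\frac{P_{\alpha_\tau}(\mathbf s_0)}{P_\alpha(\mathbf s_0)}=z+\log E_\alpha\big(e^{-\gamma_1^2/(2\tau^2)}\mid\mathbf s_0\big)\ge z-\frac{\bar X^2+1/k}{2\tau^2}.
$$

Since $\bar X^2=O(L)$, the lower bound follows.

(b) The upper bound is part (a). For $R$ above a constant depending on $M$, take $A=0$ and $k=\lfloor e^{R^2/2}\rfloor$ in the proof of part (c). With positive probability the data lie in $[-R,R]$ and give the required lower bound.

For the remaining $R$, take $\mathbf X=(0,0)$. The odds of two clusters against one are $2\sqrt\pi M$ under $\alpha$. Under $\alpha_\tau$ they are multiplied by

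$$
(1+\tau^{-2})^{-1}(1+\tau^{-2}/2)^{1/2}\le(1+\tau^{-2})^{-1/2}.
$$

Hence $\Delta_\tau\ge c/\tau^2$ for $\tau\ge1$. ∎

## 5. Conclusions

For a regular class of likelihoods and an admissible limiting measure, one sufficiently close proper prior approximates the LIMDIR analysis for every number of treatments. Normal data with bounded means have a slowly growing range, and theorem 4 gives the cost of that growth. Among scales $\tau\ge\sqrt{\log k}$, the error $\Delta_\tau$ tends to 0 in probability exactly when $\tau/(\log k)^{5/4}\to\infty$. The lower bound comes from the posterior probability that all treatment means are equal.

The exact orders in theorem 4 concern $\Delta_\tau$. We have not determined the best power of $R$ for total variation, and our constants are too large for numerical use. Unknown variances and multivariate parameters are not covered.

## Appendix A

We prove inequality (14) by placing the data at the point where one large cluster splits. Translate so that $x_0=0$, and write $h=h_t$.

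Let $V=[-v,v]$ with $0<v\le1$. Put $g_b(\theta)=\cosh(b\theta)e^{-\theta^2/2}$, $g_b^*=\max g_b\ge1$ and $D_b=g_b/g_b^*$. Since $g_1(\theta)<1$ for $\theta\ne0$, there are $b^*\in(1,2]$ and $\eta>0$ with $D_b\le1-2\eta$ off $V$ for all $b\in[0,b^*]$. Also $g^*_{b^*}>1$, because $g_b''(0)=b^2-1$.

Take $k=2n$, with $n$ observations at each of $\pm b_k$, where $b_k\in[0,b^*]$. Scale the two likelihoods as $\ell_\pm=e^{\pm b_k\theta-\theta^2/2}/g^*_{b_k}$, so that their average is $D_{b_k}$.

**Lemma 2.** Suppose that $b_k\to b$, that $\beta$ has a positive bounded density on $V$, and that $\int g_2\,d\beta<\infty$. Then

$$
Z(\beta|_V)\ge(k/e)^ke^{-o(k)},\qquad\frac{Z(\beta)}{Z(\beta|_V)}\to\exp\Big\{-\int_{V^c}\log(1-D_b)\,d\beta\Big\}.
$$

*Proof.* We have $Z(\beta)=\mathbb E(\lambda_+\lambda_-)^n$. Fix $0<\epsilon<\eta$, and let $\pm\theta_b\in V$ maximize $g_b$. Choose disjoint intervals $V_\pm\subset V$ so close to $\pm\theta_b$ that $\inf_{V_+}\ell+\inf_{V_-}\ell\ge2(1-\epsilon)$ for both likelihoods and all large $k$. With probability at least a constant times $n^{-2}e^{-k}$, the process has a point in each of $[n,n+1]\times V_\pm$. These points contribute at least $(1-\epsilon)k$ to each of $\lambda_\pm$. As $\epsilon$ is arbitrary, the first assertion follows.

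Write $\lambda_\pm=Y_\pm+W_\pm$ for the independent contributions from $V$ and $V^c$. Put $W=(W_++W_-)/2$ and $\psi(y)=y-1-\log y$. Then

$$
(\lambda_+\lambda_-)^n=(k/e)^k\exp\{(\lambda_++\lambda_-)/2-n\psi(\lambda_+/k)-n\psi(\lambda_-/k)\}.
$$

Let $\mathcal G$ be the event that $|Y_\pm/k-1|\le\epsilon$ for both signs. Off $\mathcal G$, for one of the signs, either $|\lambda_\pm/k-1|>\epsilon/2$ or $W_\pm>\epsilon k/2$. In both cases $n\psi(\lambda_+/k)+n\psi(\lambda_-/k)+\eta W\ge ck$ for some $c>0$. By formula (5),

$$
\mathbb E[(\lambda_+\lambda_-)^n;\mathcal G^c]\le(k/e)^ke^{-ck}\exp\Big[-\int\log\{1-(1+\eta1_{V^c})D_{b_k}\}\,d\beta\Big].
$$

The integral is bounded in $k$. On $V$ this follows from lemma 1(a) for $\mathcal N(2,1)$. Off $V$ it follows from $(1+\eta)D_{b_k}\le1-\eta$ and $D_{b_k}\le g_2$. Thus $\mathcal G^c$ contributes $o\{Z(\beta|_V)\}$ to both normalizing constants.

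On $\mathcal G$,

$$
\prod_\pm\Big\{1+\frac{W_\pm}{k(1+\epsilon)}\Big\}^n\le\frac{(\lambda_+\lambda_-)^n}{(Y_+Y_-)^n}\le e^{W/(1-\epsilon)}.
$$

Both bounds are independent of $Y_\pm$, and the $W_\pm$ converge almost surely. Apply Fatou's lemma and formula (5) on the left, and formula (5) with dominated convergence on the right. All limit points of $Z(\beta)/Z(\beta|_V)$ then lie between the two numbers $\exp[-\int_{V^c}\log\{1-D_b/(1\pm\epsilon)\}\,d\beta]$. Let $\epsilon\to0$. ∎

Apply lemma 2 to $\beta$ and to $y\beta|_V+\beta|_{V^c}$, for $0<y<1$. By equation (2), $E_\beta y^{p_V}-E_{\beta|_V}y^p\to0$. These generating functions are bounded on the unit disc, so Vitali's theorem gives

$$
P_\beta(p_V=1)-P_{\beta|_V}(p=1)\to0.\tag{16}
$$

We next choose $b_k$. At $b_k=b^*$, the one-cluster partition has weight at most $(k-1)!\,\alpha(V)(g^*_{b^*})^{-k}$ under $\alpha|_V$. By lemma 2, $P_{\alpha|_V}(p=1)\to0$.

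At $b_k=0$, put $\mu_c=\int_Ve^{-c\theta^2/2}d\alpha$. Then

$$
\frac1{P_{\alpha|_V}(p=1)}=1+\sum_{p\ge2}\frac1{p!}\sum_{c_1+\dots+c_p=k}\frac k{\mu_k}\prod_j\frac{\mu_{c_j}}{c_j}.
$$

Take $v$ so small that the density of $\alpha$ varies by at most a factor of 2 on $V$. Then $\mu_c\le2\sqrt{k/c}\,\mu_k$ for $c\le k$. Separating a largest part, which is at least $k/p$, bounds the sum over $p\ge2$ by $\sum_{p\ge2}2p^{5/2}a^{p-1}/p!$, where

$$
a=\sum_{c\ge1}\mu_c/c=-\int_V\log(1-e^{-\theta^2/2})\,d\alpha .
$$

Since $a\to0$ as $v\to0$, we have $P_{\alpha|_V}(p=1)>\frac12$ for small $v$ and all $k$.

By continuity, for all large even $k$ some $b_k\in[0,b^*]$ gives $P_{\alpha|_V}(p=1)=\frac12$. Pass to a subsequence on which $b_k$ converges.

Let $h_-$ and $h_+$ be the minimum and maximum of $h$ on $V$. Under $h\alpha|_V$, the odds of $p\ge2$ against $p=1$ are at least $h_-^2/h_+$ if $h_->1$, and at most $h_+^2/h_-$ if $h_+<1$. Both bounds tend to $h(0)$ as $v\to0$. Apply limit (16) to $\alpha$ and to $h\alpha$, and then let $v\to0$. The supremum in inequality (14) is at least $|\frac12-1/\{1+h(0)\}|$, as required. ∎

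## Appendix B

We prove the intensity bound used in theorem 4(c). Take $\beta=\alpha_\tau$ with $\tau\ge1$. Constants and $o(1)$ terms depend only on $A$ and $M$, and $k$ is large.

Summing expression (1) over the possible members $B$ of a cluster shows that the intensity of locations relative to $\beta$ is

$$
\zeta(\gamma)=\sum_{B\ne\emptyset}\Gamma(|B|)\,E_\beta\prod_{i\in B}\frac{\ell_i(\gamma)}{\lambda_i}=E_\beta\int_0^\infty\Big[\prod_i\Big\{1+\frac{w\ell_i(\gamma)}{\lambda_i}\Big\}-1\Big]\frac{e^{-w}}w\,dw.\tag{17}
$$

Let $f(x)=k^{-1}\sum_l\phi(x-\theta_l^0)$, and scale the likelihoods as $\ell_i(\theta)=\phi(X_i-\theta)/f(X_i)$. With probability tending to 1, $\max_i|X_i|\le A+\sqrt{2L}$ and the empirical distribution function is uniformly within $2\sqrt{L/k}$ of that of $f$. The latter follows from Hoeffding's inequality at the quantiles of orders $j/k$. Fix such data.

Put $r=\sqrt{L/2}$, $S=\{i:|X_i|\le r\}$ and $\eta=k^{-1/5}$. Then $|S^c|\le k^{3/4+o(1)}$. Since $f(x)\ge\phi(|x|+A)$, both $\sup\ell_i$ and $\int\ell_i\,d\beta$ are at most $k^{1/4+o(1)}$ for $i\in S$, and at most $k^{1+o(1)}$ for all $i$.

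The function $x\mapsto\phi(x-\theta)/f(x)$ is log-concave, so its level sets are intervals. Integrating over the levels gives

$$
\sup_\theta\Big|\frac1k\sum_{i\in S}\ell_i(\theta)-\int_{-r}^r\phi(x-\theta)\,dx\Big|\le k^{-1/4+o(1)}\le\eta .
$$

Hence $k^{-1}\sum_{i\in S}\ell_i(\theta)$ is at most $1+\eta$ everywhere, and at least $1-2\eta$ for $|\theta|\le r/20$.

We first bound $Z(\beta)$ from below. Cover $[-A,A]$ by $O(\sqrt k)$ disjoint cells of length $k^{-1/2}$. For each cell containing $n\ge1$ true means, require a point of $\xi$ in that cell with weight in $[n,n+1]$. These events are independent, and each has probability at least $ck^{-3/2}e^{-n}$. When all occur,

$$
\lambda_i\ge e^{-O(\sqrt{L/k})}\sum_l\ell_i(\theta_l^0)=ke^{-O(\sqrt{L/k})}.
$$

Therefore $Z(\beta)\ge(k/e)^k\exp\{-O(L\sqrt k)\}$.

Next, with $\psi$ as in Appendix A, put

$$
u=\frac{1-2\eta}k,\qquad\Psi=\sum_{i\in S}\psi(u\lambda_i)\ge0,\qquad g=u\sum_{i\in S}\ell_i+k^{-3}\sum_{i\notin S}\ell_i .
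$$

The preceding bounds give $g\le1-1/k$, so $-\int\log(1-g)\,d\beta\le2L\int g\,d\beta\le k^{1/4+o(1)}$. For $i\in S$ we have $\lambda_ie^{\psi(u\lambda_i)}=(eu)^{-1}e^{u\lambda_i}$. For $i\notin S$ we use $\lambda_i\le k^3\exp(k^{-3}\lambda_i)$. Formula (5) now gives

$$
\mathbb E\Big(e^\Psi\prod_i\lambda_i\Big)\le(k/e)^k\exp\{O(k^{4/5})\}.
$$

Dividing by $Z(\beta)$ and applying Jensen's inequality yields $E_\beta\Psi\le Ck^{4/5}$. Thus $\Psi\le2Ck^{4/5}$ with posterior probability at least $\frac12$.

On that event, let $S'=\{i\in S:u\lambda_i\le1+k^{-1/20}\}$. Each $i\in S\setminus S'$ contributes at least $k^{-1/10}/4$ to $\Psi$, so $|S\setminus S'|=O(k^{9/10})$.

Fix $|\gamma|\le r/20$. For $i\in S$,

$$
\ell_i(\gamma)\le\exp(r^2/20+Ar+A^2/2)\le k^{1/20}.
$$

For $i\in S'$, put $y_i=u\ell_i(\gamma)/(1+k^{-1/20})$. Then

$$
y_i\le\ell_i(\gamma)/\lambda_i,\qquad y_i\le k^{-19/20},\qquad1-O(k^{-1/20})\le\sum_{i\in S'}y_i\le1 .
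$$

Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$, the product in the integral of equation (17) is at least $e^{w-1}$ for $w\le k^{1/25}$. The integrand is non-negative everywhere, so

$$
\zeta(\gamma)\ge\frac12\int_2^{k^{1/25}}(e^{-1}-e^{-w})\frac{dw}w\ge cL .
$$

Finally, $r/20\ge\sqrt L/30$. ∎
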